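# The N-Best List of Spanning Trees at Logarithmic Cost per Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that lists the spanning trees of a weighted undirected graph in order of weight. Given a minimum spanning tree of a graph with $n$ vertices and $m$ edges, it produces the first $N$ trees in $O(m+N\log N)$ time, without being told $N$. The algorithm is deterministic and runs on a word RAM with unit-cost addition and comparison of weights. Each tree is reported through at most $\log_2N$ edge exchanges applied to the minimum one. The best earlier bound we know of, from the 1990s, is $O(m+N\min(n,N)^{1/2})$. For $N\le n$ the new bound is optimal in the comparison-addition model. The method rests on the fact that the list can be continued from its own entries: every tree beyond the single exchanges is a combination of two trees listed before it. When $N$ is given, the same fact yields a parallel algorithm with near-linear work and polylogarithmic depth.

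## 1 Introduction

An N-best list lets a simple model propose hypotheses that a richer model then rescores. For a hidden Markov model (HMM), [Nilsson and Goldberger 2001] showed that inference has to be run only once. One forward-backward pass produces tables of max-marginals. Each later hypothesis is scored by multiplying an earlier score by a ratio of table entries, and the list can be extended for as long as it is wanted. An HMM is a shortest path problem, and the algorithm of [Eppstein 1998] brings the cost per hypothesis down to $O(\log N)$.

Both methods depend on the chain structure of the model. We ask whether hypotheses can be equally cheap when a global constraint couples all the variables. The basic example is a distribution over the spanning trees of a graph, with one factor per edge. It arises, for instance, when the dependence trees of [Chow and Liu 1968] are ranked by likelihood.

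Ranking spanning trees is a classical problem. The algorithms of [Gabow 1977] and [Katoh *et al*. 1981] spend about $m$ steps on each tree. [Eppstein 1992] reduced the graph to $O(N)$ edges, and [Frederickson 1997] obtained $O(N^{3/2})$ time after preprocessing. With sparsification this becomes
$$O\big(m+N\min(n,N)^{1/2}\big)$$
once a minimum spanning tree is known [Eppstein *et al*. 1997]. This is the best bound in the survey [Eppstein 2014], and we are not aware of a later improvement. The square root is the cost of maintaining the best edge exchange as the subproblem changes. [Kapoor and Ramesh 1995] sort the trees at logarithmic cost each, but their bound is in terms of the number of *all* spanning trees.

We remove the square root. Given a minimum spanning tree, the first $N$ trees are found in $O(m+N\log N)$ time, for every $N$ (Theorem 3). The graph is undirected, trees are reported by their differences from the minimum one, and the machine model is that of Section 2. The minimum spanning tree itself costs $O(m)$ expected time [Karger *et al*. 1995], or $O(m\,\alpha(m,n))$ deterministic time [Chazelle 2000]. For example, once the pairwise mutual informations are known, the $N$ best Chow–Liu trees on $n$ variables take $O(n^2+N\log N)$ time.

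We divide the trees into subproblems in the manner of [Murty 1968], [Lawler 1972] and [Gabow 1977]. Unlike those methods, we never search a subproblem for its best exchange, except at the start. As in [Nilsson and Goldberger 2001], a new score is an old score times a known ratio. Here the ratios are supplied by the list itself.

## 2 Basic Structure

Let $G$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and real edge weights $w$. Parallel edges are allowed. A spanning tree $T$ has weight $w(T)=\sum_{e\in T}w(e)$ and probability
$$P(T)=Z^{-1}\exp(-w(T)).$$
The most likely trees are therefore the lightest. Throughout, $N$ is at most the number of spanning trees.

We work on a RAM with words of $\Theta(\log(m+N))$ bits. Weights are only added, subtracted and compared, at unit cost. An edge is *earlier* than another if it is lighter, with ties broken by index.

For a spanning tree $B$, let $B[u,v]$ be the edge set of the path from $u$ to $v$ in $B$. For an edge $f=\{u,v\}$, write $B[f]=B[u,v]$. An *exchange* for $B$ is a pair $\sigma=(e,f)$ with $f\notin B$ and $e\in B[f]$. It gives the spanning tree $B+\sigma=B-e+f$ and has cost $c(\sigma)=w(f)-w(e)$.

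Fix a minimum spanning tree $T^*$, rooted at a vertex $\rho$. The *depth* and the *key* of a tree are
$$d(T)=|T^*\setminus T|,\qquad \kappa(T)=\big(w(T),d(T)\big).$$
Keys are compared lexicographically. We shall list trees in order of key, which takes care of ties in weight.

We use three known facts.

**(F1)** Let $B$ contain an edge set $F$ and avoid an edge set $X$. Then $B$ has minimum weight among the spanning trees with these properties if and only if $c(e,f)\ge0$ for all exchanges $(e,f)$ with $e\notin F$ and $f\notin X$. This is the usual optimality criterion, applied after contracting $F$ and deleting $X$.

**(F2)** For spanning trees $T,T'$ and any $U\subseteq T\setminus T'$, there is $V\subseteq T'\setminus T$ such that $T-U+V$ and $T'-V+U$ are both spanning trees [Greene 1973].

**(F3)** After $O(n)$ preprocessing of $T^*$, lowest common ancestors take $O(1)$ time [Harel and Tarjan 1984]. The heaviest edge of a path of $T^*$ takes $O(\log n)$ time, using heavy paths with prefix maxima and a segment tree on each. The heaviest edges of all the paths $T^*[f]$, $f\notin T^*$, can be found together in $O(m)$ time [King 1997] [Hagerup 2009].

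A first consequence is that good trees are shallow.

**Lemma 1** *If $d(T)=j$, then at least $2^j-1$ spanning trees have a smaller key than $T$.*

**Proof:** For each nonempty $U\subseteq T\setminus T^*$, take $V$ from (F2) with $T'=T^*$. Then
$$w(T-U+V)=w(T)+w(T^*)-w(T^*-V+U)\le w(T).$$
The tree $T-U+V$ has depth $j-|U|<j$, and different sets $U$ give different trees. •

## 3 Introducing the algorithm

### 3.1 The second and third most likely trees

By Lemma 1, the second and third trees in key order have depth one. All trees of depth one can be generated in order of weight as follows.

A *piece* is a pair $(f,R)$, where $f\notin T^*$ and $R$ is a nonempty subpath of $T^*[f]$. It *proposes* the tree $T^*-e+f$, where $e$ is the heaviest edge of $R$. This is the lightest tree obtained by exchanging $f$ for an edge of $R$. We start with the pieces $(f,T^*[f])$. When a proposal is taken, its piece is replaced by the at most two pieces formed from $R-e$.

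### 3.2 Combining two exchanges

From the fourth tree on, two exchanges may be needed. Say that exchanges $\sigma=(e,f)$ and $\sigma'=(e',f')$ for $B$ *conflict* if
$$e'\in B[f]\quad\text{and}\quad e\in B[f'].\tag{1}$$
In particular, they conflict if $e=e'$ or $f=f'$. If they do not conflict, write $B+\sigma+\sigma'=B-e-e'+f+f'$.

**Lemma 2** *The map $\{\sigma,\sigma'\}\mapsto B+\sigma+\sigma'$ is a bijection from the non-conflicting pairs of exchanges for $B$ to the spanning trees $T$ with $|B\setminus T|=2$.*

**Proof:** Fix distinct edges $e,e'\in B$ and contract the rest of $B$, leaving three vertices. Give each $g\notin B$ the type $B[g]\cap\{e,e'\}$. The empty type means that $g$ has become a loop. The three nonempty types correspond to the three pairs of vertices. Hence $B-e-e'+f+f'$ is a spanning tree exactly when the types of $f$ and $f'$ are nonempty and different.

In that case the two types are either the two singletons, or one singleton and $\{e,e'\}$. Either way, $\{e,e'\}$ can be matched with $\{f,f'\}$ into two exchanges in exactly one way, and these exchanges do not conflict.

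Conversely, suppose $(e,f)$ and $(e',f')$ do not conflict. The types of $f$ and $f'$ are nonempty. If they were equal, both would be $\{e,e'\}$, which is (1). •

**Example** Take the complete graph on four vertices with the weights in Table 1. Here $T^*=\{a,b,c\}$.

| edge | $a=12$ | $b=23$ | $c=34$ | $p=13$ | $q=24$ | $r=14$ |
|---|---|---|---|---|---|---|
| weight | 1 | 4 | 2 | 5 | 9 | 16 |

Table 1: The edge weights

The five cheapest exchanges are
$$\sigma_1=(b,p),\quad\sigma_2=(a,p),\quad\sigma_3=(b,q),\quad\sigma_4=(c,q),\quad\sigma_5=(b,r),$$
with costs $1,4,5,7,12$. Three pairs among them are free of conflict, and Table 2 shows the resulting list.

| rank | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| exchanges | none | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ | $\sigma_1,\sigma_4$ | $\sigma_2,\sigma_3$ | $\sigma_2,\sigma_4$ | $\sigma_5$ |
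| weight | 7 | 8 | 11 | 12 | 14 | 15 | 16 | 18 | 19 |

Table 2: The 9-best list

The exchange $\sigma_5$ conflicts with all four of its predecessors, and this can be seen without examining them one by one. Their removed edges lie on the path from $a$ to $c$, which is contained in $T^*[r]$. The paths of their added edges all contain $b$. Section 5.2 uses this observation to skip long runs of conflicts.

## 4 The general algorithm

We now arrange all spanning trees in a hierarchy in which combining two exchanges is the only operation needed below the first level.

### 4.1 Partition phase

A *cell* is the set $C$ of spanning trees that contain an edge set $F$ and avoid an edge set $X$. It comes with a designated member $B$ of minimum weight, its *leader*. An exchange $\sigma=(e,f)$ for $B$ is *admissible* if $e\notin F$ and $f\notin X$. For such an exchange, define $C_\sigma$ by
$$\begin{aligned}
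F_\sigma&=F\cup\{f\}\cup\{g\in B: g\text{ is earlier than }e\},\\
X_\sigma&=X\cup\{e\}\cup\{g\notin B: e\in B[g],\ g\text{ is earlier than }f\}.
\end{aligned}$$

**Lemma 3** *The sets $C_\sigma$, for admissible $\sigma$, partition $C\setminus\{B\}$. The tree $B+\sigma$ is a member of $C_\sigma$ of minimum weight. Every $T\in C_\sigma$ satisfies*
$$|(B+\sigma)\setminus T|=|B\setminus T|-1.\tag{2}$$

**Proof:** A tree $T\in C$ lies in $C_{(e,f)}$ exactly when
$$\begin{aligned}
&e\text{ is the earliest edge of }B\setminus T,\text{ and}\\
&f\text{ is the earliest edge of }T\setminus B\text{ with }e\in B[f].
\end{aligned}\tag{3}$$
If $T\ne B$, these edges exist, since $T$ must join the two components of $B-e$. They form an admissible exchange, since $T$ contains $F$ and avoids $X$. This proves the partition. It also shows that $B'=B+\sigma$ lies in $C_\sigma$. Equation (2) holds because $e\notin T$ and $f\in T$.

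For minimality, let $(e',f')$ be an exchange for $B'$ with $e'\notin F_\sigma$ and $f'\notin X_\sigma$. Then $e'\in B$ and $f'\notin B$.

If $e\notin B[f']$, then $B'[f']=B[f']$. So $w(e')\le w(f')$ by (F1) for $B$.

If $e\in B[f']$, then $f'$ is later than $f$, because $f'\notin X_\sigma$. Also $B'[f']\subseteq B[f']\cup B[f]\cup\{f\}$. So (F1) for $B$ gives $w(e')\le\max\{w(f'),w(f)\}=w(f')$.

Now (F1) shows that $B'$ has minimum weight in $C_\sigma$. •

Start from the cell of all trees, with leader $T^*$, and apply Lemma 3 recursively. We take $B+\sigma$ as the leader of $C_\sigma$ and call it a *child* of $B$. By (2), a member $T$ of the cell of $B$ becomes a leader after exactly $|B\setminus T|$ steps.

Hence every spanning tree $T$ occurs exactly once in the hierarchy, at level $d(T)$. A child has a strictly larger key than its parent. Since the depth rises by one at each step, the removed edge always belongs to $T^*$.

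The sets $F$ and $X$ serve only in the analysis. The algorithm never stores them.

### 4.2 Candidate phase

The next result says that the grandchildren of a tree are determined by its children.

**Theorem 1** *Let $B$ be any spanning tree. Its grandchildren are exactly the trees $T=B+\sigma+\sigma'$, where $B+\sigma$ and $B+\sigma'$ are children of $B$ and $\sigma,\sigma'$ do not conflict. Each grandchild arises from exactly one such pair. Both members of the pair have smaller keys than $T$, and*
$$P(T)=P(B+\sigma)\,\frac{P(B+\sigma')}{P(B)}.\tag{4}$$

**Proof:** The grandchildren are the members $T$ of the cell of $B$ with $|B\setminus T|=2$. By Lemma 2, any tree at this distance from $B$ comes from a unique non-conflicting pair. It belongs to the cell exactly when neither removed edge is in $F$ and neither added edge is in $X$. This says that both exchanges are admissible, that is, that both give children of $B$.

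We have $w(T)=w(B)+c(\sigma)+c(\sigma')$, which is (4). Both costs are nonnegative by (F1), and $T$ is one level deeper than the two children. Its key is therefore larger than theirs. •

For each reported tree $B$, we keep a list
$$\mathcal L(B)=(\sigma_1,\sigma_2,\ldots)$$
of the exchanges that lead to its reported children, in the order of reporting. A *triple* $(B,t,i)$ has $i<t$, with $\sigma_i$ and $\sigma_t$ not in conflict. It proposes the tree $B+\sigma_t+\sigma_i$. The triples with the same $B$ and $t$ form a *row*. We visit a row in order of increasing $i$, and keep only its current triple as a candidate.

### 4.3 Identification phase

When the tree $T$ proposed by $(B,t,i)$ is reported, it must be entered in the list of its parent. The parent is a child of $B$, but it need not be $B+\sigma_t$ or $B+\sigma_i$.

We find it from (3). Let $e$ be the earlier of the two removed edges. Let $f$ be the earliest of the two added edges with $e\in B[f]$. The parent is $B+(e,f)$, which we look up in a search tree on $\mathcal L(B)$. The other removed edge and the other added edge form the exchange that leads from the parent to $T$.

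### 4.4 The algorithm

**Procedure N-best trees:**

**Step 1** Report $T^*$. Put the pieces $(f,T^*[f])$, $f\notin T^*$, on the Candidate List.

**Step 2** While the Candidate List is nonempty and more trees are wanted, do the following.

IDENTIFICATION PHASE:

1. Remove a candidate whose proposed tree $T$ has least key.
2. Find the parent $B'$ of $T$ and the exchange $\sigma$ with $T=B'+\sigma$. For a piece, $B'=T^*$. For a triple, use Section 4.3.
3. Report $T$.

PARTITION PHASE:

4. Append $\sigma$ to $\mathcal L(B')$, say at position $t'$. Create an empty list $\mathcal L(T)$.

CANDIDATE PHASE:

5. If the removed candidate was a piece, insert its at most two remaining pieces. If it was a triple, insert the next triple of its row, if there is one.
6. Insert the first triple of the new row $(B',t')$, if there is one.

**Theorem 2** *If it is run to the end, the procedure reports every spanning tree exactly once, in order of nondecreasing key.*

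**Proof:** Pieces with the same edge $f$ are disjoint and omit the edges already used with $f$. Each triple is inserted at most once, and by Theorem 1 different triples propose different trees. So the candidates always propose distinct unreported trees.

We show by induction that each reported tree has least key among the trees not reported before it. Suppose this has held so far. Then every list $\mathcal L(B)$ is sorted by cost, because all children of $B$ have the same depth. Let $Y$ be an unreported tree of least key.

If $d(Y)=1$, the exchange giving $Y$ lies in a current piece. That piece proposes a tree of key at most $\kappa(Y)$.

If $d(Y)\ge2$, let $B$ be the grandparent of $Y$. The two children of $B$ given by Theorem 1 have smaller keys than $Y$, so they have been reported. Let $i<t$ be their positions in $\mathcal L(B)$. The row $(B,t)$ has been started, and it has not passed $i$, since $Y$ is unreported. Its current triple is therefore $(B,t,i')$ with $i'\le i$. As $\mathcal L(B)$ is sorted, this triple proposes a tree of key at most $\kappa(Y)$.

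In both cases the Candidate List is nonempty, and the tree $T$ chosen next has least key among the unreported trees. Its parent has a strictly smaller key and has thus been reported. So the lookup in line 2 succeeds. •

## 5 Complexity issues

Two tasks remain. We must answer path queries in trees that are never written out, and we must find the next triple of a row without inspecting every conflict. By Lemma 1 and Theorem 2, the first $N$ reported trees have depth at most $\log_2N$.

### 5.1 Paths in a reported tree

Let $B$ have depth $j$. Write its line of ancestors as $B_0=T^*,B_1,\ldots,B_j=B$, where
$$B_r=B_{r-1}-e_r+f_r,\qquad f_r=\{x_r,y_r\}.$$
For $e\in T^*\cap B_r$ and a vertex $v$, let $s_r(e,v)$ be 1 if $e\in B_r[\rho,v]$, and 0 otherwise. The value $s_0(e,v)$ is an ancestor test in $T^*$ and takes constant time. With arithmetic modulo 2, put
$$a_r(e)=s_{r-1}(e,x_r)+s_{r-1}(e,y_r),\qquad b_r(v)=s_{r-1}(e_r,v).$$
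Thus $a_r(e)$ tells whether $e$ lies on the cycle that $f_r$ closes in $B_{r-1}$. The bit $b_r(v)$ tells which component of $B_{r-1}-e_r$ contains $v$.

The *labels* relative to $B$ of an edge $e\in T^*\cap B$ and of a vertex $v$ are
$$\big(a_1(e),\ldots,a_j(e)\big)\quad\text{and}\quad\big(b_1(v),\ldots,b_j(v)\big).$$
Each fits in a word. The record of $B_r$ holds its weight, a pointer to $B_{r-1}$, and the exchange $(e_r,f_r)$. It also holds the labels, relative to $B_{r-1}$, of $e_r$ and of the ends of $e_r$ and $f_r$.

The *median* of three vertices of a tree is the vertex common to the three paths between them.

**Lemma 4** *Given these records for $B$ and its ancestors:*

(a) *for $e\in T^*\cap B$, the test $e\in B[u,v]$ takes $O(1)$ time from the labels of $e$, $u$ and $v$;*

(b) *a label relative to $B$ can be computed in $O(j+1)$ time;*

(c) *a median in $B$ can be computed in $O(j+1)$ time.*

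**Proof:** We use the standard pivot rule for paths. If $B_{r-1}[\rho,v]$ avoids $e_r$, it equals $B_r[\rho,v]$. Otherwise $B_r[\rho,v]$ is its symmetric difference with the cycle closed by $f_r$. Hence $s_r(e,v)=s_{r-1}(e,v)+a_r(e)b_r(v)$, and so
$$s_r(e,v)=s_0(e,v)+\sum_{k\le r}a_k(e)\,b_k(v).\tag{5}$$
The sum is the parity of the bitwise AND of two words, which we read from a table of size $2^j$. This table is doubled whenever a new depth is first reached, at total cost $O(N)$. Since $e\in B[u,v]$ exactly when $s_j(e,u)\ne s_j(e,v)$, part (a) follows.

For (b), compute the bits in the order $r=1,\ldots,j$. By (5), the bit $b_r(v)$ takes constant time from the earlier bits of $v$ and the stored label of $e_r$. Likewise $a_r(e)$ takes constant time from the earlier bits of $e$ and the stored labels of $x_r$ and $y_r$.

For (c), label the three vertices and let $r$ run from $j$ down to 1. The forest $B_r-f_r=B_{r-1}-e_r$ has two components, distinguished by $b_r$. One of them, $K$, contains at least two of the three vertices. If the third is outside $K$, replace it by the end of $f_r$ that lies in $K$. This does not change the median in $B_r$. All three vertices now lie in $K$, which is a subtree of both $B_r$ and $B_{r-1}$. So their medians in the two trees agree.

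Each step takes constant time, because the required bits of $x_r$ and $y_r$ are stored or given by (5). At the end we need a median in $T^*$, which is the deepest of the three pairwise lowest common ancestors. •

### 5.2 Skipping conflicts

A *block* of a list is a run of positions $k2^h+1,\ldots,(k+1)2^h$, all of which are filled. For every block of $\mathcal L(B)$ we store a summary of constant size.

**Lemma 5** *Let $B$ have depth $j$. The summary of a block of $\mathcal L(B)$ can be computed in $O(j+1)$ time, from its single entry or from the summaries of its two halves. It decides in $O(1)$ time whether a given entry of $\mathcal L(B)$ conflicts with every entry of the block.*

**Proof:** Let $E$ be the set of removed edges in the block. Let $I$ be the intersection of the paths $B[f']$ over its added edges $f'$. By (1), an entry $(e,f)$ conflicts with the whole block exactly when
$$E\subseteq B[f]\quad\text{and}\quad e\in I.\tag{6}$$

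The set $I$ is a possibly empty path, and we store labelled vertices $p,q$ with $I=B[p,q]$. Suppose the two halves have the pairs $(p,q)$ and $(p',q')$. The medians of $p,q,p'$ and of $p,q,q'$ are the projections of $p'$ and $q'$ onto the path from $p$ to $q$. The path between these projections is $B[p,q]\cap B[p',q']$. Lemma 4 gives the two medians and their labels.

For $E$, we store the symbol $\bot$ if no path of $B$ contains $E$. Otherwise we store two edges $g,h\in E$, possibly equal, such that every path containing $g$ and $h$ contains $E$.

If either half has $\bot$, so does the block. Otherwise a path contains $E$ exactly when it contains the at most four edges stored for the halves. Among these edges, look for $g,h$ such that each of the others lies on the path from an end of $g$ to an end of $h$. This takes a constant number of tests by Lemma 4(a). If such a pair exists, it has the required property. If some path contains all of the stored edges, then the first and last of them along that path are such a pair. So if none exists, we store $\bot$.

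Condition (6) now says that the summary is not $\bot$, that $g,h\in B[f]$, and that $e\in B[p,q]$. These are three tests of constant time. •

To find the first entry in a range of positions that does not conflict with $\sigma_t$, split the range into $O(\log N)$ blocks. Take the first block that is not entirely in conflict with $\sigma_t$, and descend through its halves. This costs $O(\log N)$ time.

### 5.3 The running time

**Theorem 3** *Let $T^*$ be given. In the model of Section 2, for every $N$, the procedure reports the first $N$ trees in $O(m+N\log N)$ time and $O(m+N)$ space. Each tree is reported with its weight and with at most $\log_2N$ exchanges that lead to it from $T^*$.*

**Proof:** Keep the Candidate List in a binary heap. Step 1 takes $O(m)$ time by (F3).

Each pass through Step 2 needs:

- one deletion and at most three insertions in the heap;
- at most two path maximum queries;
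- a constant number of labels, path tests and search tree operations;
- at most two searches for a non-conflicting entry;
- a walk along the parent pointers to report the exchanges.

By Lemmas 1, 4 and 5, all of this takes $O(\log(m+N))$ time.

Appending to a list may complete several blocks. However, a list of length $t$ has fewer than $2t$ blocks, and the lists have $N-1$ entries in total. So all summaries together take $O(N\log N)$ time.

The total time is $O(m+N\log(m+N))$. For $N<m$ we have $N\log m=N\log N+N\log(m/N)=O(N\log N+m)$, which gives the stated bound. Every record, summary and candidate occupies a constant number of words. •

For $3\le N\le n\le m$, this bound cannot be improved by any algorithm that accesses weights only by comparing their sums and differences.

To see that $\Omega(N\log N)$ is needed, take a cycle with $N$ edges. Attach the other vertices by pendant edges, and make all further edges very heavy. The $N$ best trees each omit one edge of the cycle, so listing them sorts $N$ arbitrary numbers.

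To see that $\Omega(m)$ is needed, take a bridgeless graph with weight 0 on $T^*$ and weight 1 elsewhere. Changing any one weight to $1/2$ forces that edge into the exchange that gives the second tree. So all but two of the weights must be read.

### 5.4 Finding the list in parallel

The hierarchy has only logarithmically many relevant levels, and a whole level can be handled at once. We use a CREW PRAM with the standard algorithms for sorting, prefix sums, minimum spanning trees and tree computations [JáJá 1992]. The selection step below adapts the weighted median search of [Johnson and Mizoguchi 1978].

**Lemma 6** *Consider $r$ nondecreasing rows of at most $\ell$ numbers each, in which some entries are marked. Suppose that in polylogarithmic time one can evaluate an entry, or test whether a block of a row contains a marked entry. Then $N$ smallest marked entries, or all of them if there are fewer, can be found with polylogarithmic depth and with work $r+N$ times a polylogarithmic factor. Logarithms here are of $r+\ell+N$.*

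**Proof:** Break ties by row and position. Given an entry $\tau$, the entries up to $\tau$ form a prefix of each row. This prefix is found by binary search and consists of $O(\log\ell)$ blocks.

Discard the blocks without a marked entry, halve the remaining blocks of size greater than one, and repeat. Stop early if more than $N$ blocks survive a discarding step. The blocks are disjoint, so in $O(\log\ell)$ steps we either list the marked entries up to $\tau$ or learn that there are more than $N$ of them. In the first case we *accept* $\tau$.

The largest accepted entry gives the answer. To find it, keep an interval of undecided entries in each row. Test the median of the middle entries of these intervals, weighted by the interval lengths. Either outcome decides at least a quarter of the undecided entries, so $O(\log(r\ell))$ tests suffice. •

**Theorem 4** *Given $G$ and $N$, the $N$ lightest spanning trees can be found deterministically on a CREW PRAM, in the representation of Theorem 3, with work $(m+N)\log^{O(1)}(m+N)$ and depth $\log^{O(1)}(m+N)$.*

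**Proof:** Compute $T^*$. For $d=0,1,\ldots,\lfloor\log_2N\rfloor$, we construct a set $S_d$ of $N$ trees of least key among those of depth at most $d$, or all such trees if there are fewer. By Lemma 1, the last set is an N-best list. Each $S_d$ contains the ancestors of its members, because they have strictly smaller keys. We start with $S_0=\{T^*\}$.

For depth one, sort the edges $e$ of $T^*$ by decreasing weight. Give each $f\notin T^*$ the row of numbers $w(f)-w(e)$, with an entry marked when $e\in T^*[f]$.

For a block of edges, let $h(v)$ count those that lie on $T^*[\rho,v]$. Each edge corresponds to the preorder interval of the vertices below it. So $h(v)$ is found by two binary searches, once the ends of these intervals have been sorted for every block. The block contains $h(u)+h(v)-2h(z)$ edges of $T^*[u,v]$, where $z$ is the lowest common ancestor of $u$ and $v$. Lemma 6 therefore selects the $N$ lightest trees of depth one, and $S_1$ follows by sorting.

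For $d\ge1$, group the members of $S_d$ of depth $d$ by their parent $B$, and sort each group by weight. Treat the groups as the lists $\mathcal L(B)$, and build their summaries from the bottom up. There are at most $N$ rows $(B,t)$. The entry in position $i<t$ is $w(B)+c(\sigma_t)+c(\sigma_i)$, and it is marked when the two exchanges do not conflict. By Lemma 5, we may use Lemma 6 to select $N$ lightest proposed trees. Let $W$ consist of these trees and $S_d$.

Consider a tree $T\notin W$ of depth at most $d+1$. We claim that $W$ has $N$ members of key at most $\kappa(T)$. This is clear if $d(T)\le d$, or if $T$ was proposed but not selected. Otherwise one of the two trees that generate $T$ in Theorem 1 is missing from $S_d$. Then $S_d$ has $N$ members, and all have keys smaller than $\kappa(T)$.

We may therefore take for $S_{d+1}$ the $N$ members of $W$ of least key, or all of $W$ if it is smaller. The parents of the new members are found as in Section 4.3, and their labels by Lemma 4. Each of the $O(\log N)$ levels stays within the stated work and depth. •

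## 6 Conclusion

After one minimum spanning tree and linear preprocessing, the spanning trees of an undirected graph can be listed in order at amortized logarithmic cost each. This is the same cost per hypothesis as for the state sequences of an HMM. The graph is searched only for single exchanges, and the score of every other tree comes from three earlier scores through (4). The length of the list need not be fixed in advance, so any stopping rule can be used.

The bounds refer to trees reported by their exchanges; writing out all $n-1$ edges adds $O(n)$ time per tree. We have not shown that the logarithmic factor is necessary when $N$ is much larger than $n$, or when the trees may be returned unsorted. The proofs also do not cover directed arborescences or assignments, for which the exchange property (F2) fails.
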